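# Sharp worst-case conditioning of hybrid TFETI-DP for planar scalar variational inequalities with coefficient jumps inside the clusters

Claude

*Autonomous unpublished manuscript*

**Abstract** The unpreconditioned hybrid TFETI-DP method joins $s$ subdomains of size $H_s$ into clusters of $m\times m$ subdomains. Its condition number is known to be $O(m^2H_s/h)$ when the coefficient does not jump inside the clusters. We determine what can be achieved for the planar two-membrane contact problem when each subdomain has its own arbitrary coefficient and $1/H_s\ge 8m^2$. For large $m$, a two-valued "brick wall" coefficient forces a condition number of order at least $m^2H_s/h$ for all clusters of $O(m^2)$ subdomains. This holds for any primal constraints inside the clusters, any diagonal scaling of the multipliers, and any enlargement of the natural coarse grid to dimension $O(s/m^2)$. Conversely, for every coefficient we construct at most $s/m^2$ clusters of $O(m^2)$ subdomains that attain this order, using only edge averages, corners, stiffness scaling, and the natural coarse grid. The bound is independent of the jumps and contains no logarithm. Clusters fixed in advance need a coarse space of dimension at least of order $s/m$ to be robust.

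**Keywords** Domain decomposition · Variational inequality · Hybrid TFETI-DP · Coefficient jumps · Lower bounds

**Mathematics Subject Classification (2020)** 65N55 · 65K15 · 05C10

## 1 Introduction

The FETI (finite element tearing and interconnecting) methods turn a discretized elliptic problem into a problem for Lagrange multipliers, which is well conditioned after projection with the natural coarse grid [11]. They suit contact problems because non-penetration becomes a bound constraint. The coarse grid has one unknown for each floating subdomain, so it eventually limits the size of the problem. Hybrid methods [14] reduce it by joining subdomains into clusters on the primal level.

Dostál, Horák, Kružík, Brzobohatý, and Vlach [8] analyzed the unpreconditioned hybrid method H-TFETI-DP for two membranes in contact, building on [7] (see also [6, 22]). Consider $s$ square subdomains of side $H_s$, discretized with the step $h$ and joined by edge averages into $m\times m$ clusters. The coarse grid then has dimension $s/m^2$, and they proved that the regular condition number satisfies

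$$\bar\kappa\le C\,m^2H_s/h. \tag{1.1}$$

They also observed [8, Sect. 12] that the stiffness scaling of [9] extends their results to coefficients that are constant on each *cluster*. Without clusters, it suffices that the coefficient be constant on each *subdomain*. We ask how far this restriction can be lifted while keeping the small coarse grid.

The usual tools do not settle this question. The weighted Poincaré inequalities of [18] rely on quasi-monotone coefficients. The jump-independent FETI-DP estimates of [15] use a global coarse problem with unknowns for every subdomain. Adaptive multilevel BDDC [19] and frugal coarse spaces [13] do not guarantee both robustness and a prescribed reduction of the coarse dimension. Closer to our approach are aggregates fitted to the coefficients [16, 17] and the splitting of low-stretch spanning trees into subtrees [1, 20]. Estimates based on such trees contain their average stretch, which is at least logarithmic even for the square grid [2].

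Here we show that (1.1) is the exact worst-case order for the model problem of [8] with an arbitrary positive constant coefficient on each subdomain, provided that $1/H_s\ge8m^2$.

- For large $m$, there is a two-valued coefficient for which no clusters of $O(m^2)$ subdomains and no coarse space of dimension $O(s/m^2)$ improve (1.1) by more than a constant factor. The primal constraints inside the clusters and the diagonal scaling of the multipliers are arbitrary (Theorems 1 and 6).
- For every coefficient, there are at most $s/m^2$ clusters of $O(m^2)$ subdomains for which the stiffness-scaled method satisfies (1.1) with an absolute constant. The dual problem keeps its bound constraints (Theorem 5).
- The clusters must depend on the coefficient, and a restriction $m^2=O(1/H_s)$ is necessary (Theorem 2).

The upper bound rests on a partition theorem for planar graphs (Theorem 4). Its proof uses a random partition due to Chang et al. [5].

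Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The Euclidean norm is $\|\cdot\|$, and finite element functions are identified with their nodal vectors.

## 2 Model problem

Let $\Omega^1=(0,1)^2$, $\Omega^2=(1,2)\times(0,1)$, and $\Gamma_C=\{1\}\times[0,1]$. Let $\Gamma_U=\{0,2\}\times[0,1]$ in the coercive case and $\Gamma_U=\{0\}\times[0,1]$ in the semicoercive case. We minimize

$$\sum_{k=1}^2\int_{\Omega^k}\Big(\tfrac12\sigma|\nabla u^k|^2-fu^k\Big)\,d\Omega$$

subject to $u=0$ on $\Gamma_U$ and $u^2\ge u^1$ on $\Gamma_C$. The problem of [8] has $\sigma=1$. Our results cover both cases and do not involve $f$.

## 3 Domain decomposition and discretization

Each membrane is divided into $N\times N$ squares $\Omega_i$, and $\sigma=\sigma_i>0$ on $\Omega_i$. We use matching regular grids of linear elements on right triangles, and we write

$$N=1/H_s,\qquad s=2N^2,\qquad n=H_s/h\ge4,\qquad w_{ij}=\min\{\sigma_i,\sigma_j\}.$$

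Two subdomains *touch* if they share a side or a vertex. Let $V_h$ be the product of the subdomain spaces $V_h^i$, and let

$$a(u,u)=\sum_i\sigma_i|u_i|^2,\qquad |u_i|^2=\int_{\Omega_i}|\nabla u_i|^2\,d\Omega .$$

The energy $|u_i|^2$ is the sum of squared differences along the horizontal and vertical mesh edges, where those on $\partial\Omega_i$ have weight $1/2$. In particular, $|u_i|^2\le8\|u_i\|^2$. If $\bar u_i$ is the mean over $\Omega_i$, the trace and Poincaré inequalities [21] bound the sum over the boundary nodes by

$$\sum_{x\in\partial\Omega_i}(u_i(x)-\bar u_i)^2\le Cn|u_i|^2. \tag{3.1}$$

## 4 Connecting subdomains into clusters

The lower bounds will hold for the following broad class. A *clustering* is a partition of the subdomains into $n_c$ clusters $\mathcal C$, each within one membrane, together with subspaces $\tilde V_{\mathcal C}\subseteq\prod_{i\in\mathcal C}V_h^i$. We require two properties:

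- $\tilde V_{\mathcal C}$ contains every finite element function that is continuous on the union of the closed subdomains of $\mathcal C$.
- The only functions of zero energy in $\tilde V_{\mathcal C}$ are the constants.

We put $\tilde V=\prod\tilde V_{\mathcal C}$.

For the upper bound, we need only the two kinds of primal constraints discussed in [8, Sect. 6]. An *edge link* equates the averages of $u_i$ and $u_j$ over the interior nodes of a common side. A *corner link* equates the values at the common vertex of two subdomains that share only this vertex.

## 5 H-TFETI-DP problem

### 5.1 The dual Hessian

Let the feasible functions in $\tilde V$ be described by $\tilde{\mathbf B}_Iu\le0$ and $\tilde{\mathbf B}_Eu=0$, where the matrix $\tilde{\mathbf B}$ formed by both blocks has full row rank. Let $\tilde{\mathbf K}$ represent $a$ on $\tilde V$, and let the $n_c$ columns of $\tilde{\mathbf R}$ span its kernel. Put

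$$\tilde{\mathbf F}=\tilde{\mathbf B}\tilde{\mathbf K}^+\tilde{\mathbf B}^T,\qquad \tilde{\mathbf G}=\tilde{\mathbf R}^T\tilde{\mathbf B}^T,$$

and let $\tilde{\mathbf P}$ be the orthogonal projector onto $\operatorname{Ker}\tilde{\mathbf G}$. The dual problem [8, (7.4)] has lower bounds on $\lambda_I$, the constraint $\tilde{\mathbf G}\lambda=0$, and the Hessian $\tilde{\mathbf P}\tilde{\mathbf F}\tilde{\mathbf P}+\varrho(\mathbf I-\tilde{\mathbf P})$.

A vector $\lambda$ belongs to $\operatorname{Ker}\tilde{\mathbf G}$ exactly when $\lambda^T\tilde{\mathbf B}u=0$ for all $u$ that are constant on the clusters. In that case, $\lambda^T\tilde{\mathbf F}\lambda$ is the least $\gamma$ such that

$$(\lambda^T\tilde{\mathbf B}u)^2\le\gamma\,a(u,u)\qquad\text{for all }u\in\tilde V. \tag{5.1}$$

Let $\mu_p^\downarrow$ and $\mu_p^\uparrow$ be the $p$th largest and $p$th smallest eigenvalues of $\tilde{\mathbf P}\tilde{\mathbf F}\tilde{\mathbf P}$ on $\operatorname{Ker}\tilde{\mathbf G}$, and put

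$$\kappa_p=\mu_p^\downarrow/\mu_p^\uparrow .$$

Thus $\kappa_1=\bar\kappa$. If any $p-1$ vectors are added to the coarse grid, by orthogonal projection or by deflation, then interlacing shows that the regular condition number is still at least $\kappa_p$.

A *cut edge* is a side shared by two subdomains of $\Omega^1$ from different clusters, or a side lying in $\{0\}\times[0,1]$. In the latter case, we give the missing neighbor the index $j=0$ and set $u_0=0$ and $w_{i0}=\sigma_i$. We call $\tilde{\mathbf B}$ *nodal* if, for each node $x$ interior to a cut edge, it has a row

$$u\mapsto t_x\,(u_i(x)-u_j(x)),\qquad t_x\ne0 .$$

The factors $t_x$ and all the other rows are unrestricted.

### 5.2 Stiffness scaling

Following the idea of [9], let $\mathbf D=\operatorname{diag}(\sigma_i\mathbf I)$. At each node, list independent gluing and Dirichlet rows, followed by the non-penetration row if there is one. Orthonormalize them in this order with respect to $\mathbf D^{-1}$. This preserves the feasible set and gives a matrix $\mathbf B$ on $V_h$, with blocks $\mathbf B_I$ and $\mathbf B_E$, such that $\mathbf B\mathbf D^{-1}\mathbf B^T=\mathbf I$. Since $\mathbf D^{-1}\mathbf B^T\mathbf B$ is a $\mathbf D$-orthogonal projector,

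$$\|\mathbf Bu\|^2=\min_{v\in\operatorname{Ker}\mathbf B}(u-v)^T\mathbf D(u-v). \tag{5.2}$$

The kernel consists of the functions that are continuous on $[0,2]\times[0,1]$ and vanish on $\Gamma_U$.

Each link is a combination of the rows of $\mathbf B_E$ on one side or at one vertex. Hence, for clusters joined by links,

$$\tilde V=\{u\in V_h:\mathbf B_Eu\in\operatorname{Im}\mathbf Y\},$$

where $\mathbf Y$ has orthonormal columns and is the identity on the rows not involved in any link. The *stiffness-scaled* matrix $\tilde{\mathbf B}$ consists of $\mathbf B_I$ and $\mathbf Y^T\mathbf B_E$, restricted to $\tilde V$. It is nodal, and $\|\tilde{\mathbf B}u\|=\|\mathbf Bu\|$ on $\tilde V$.

**Lemma 1** *The stiffness-scaled matrix has full row rank, and $\mu_1^\uparrow\ge1/8$.*

*Proof* Given $\lambda$, let $u=\mathbf D^{-1}(\mathbf B_I^T\lambda_I+\mathbf B_E^T\mathbf Y\lambda_E)$. Then $u\in\tilde V$, $\tilde{\mathbf B}u=\lambda$, and $a(u,u)\le8u^T\mathbf Du=8\|\lambda\|^2$. Now use (5.1). ∎

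## 6 Lower bounds on the condition number

### 6.1 Reducing the problem to one unknown per subdomain

For a vector $y$ indexed by the subdomains of $\Omega^1$, with $y_0=0$, define

$$\mathcal J(y)=\sum_{\text{cut edges}}w_{ij}(y_i-y_j)^2,\qquad \mathcal E(y)=\sum_{\substack{\{i,j\}\text{ touching,}\\ \text{in one cluster}}}w_{ij}(y_i-y_j)^2 .$$

To eliminate the scaling, we compare multipliers that differ only in signs. This device goes back to Forsythe and Straus [12].

**Lemma 2** *Suppose that $\mathcal J$ is positive definite and $\mathcal J\ge T\mathcal E$, $T>0$, on a space $\mathcal Y$ of dimension $J$. Then every nodal $\tilde{\mathbf B}$ gives*

$$\kappa_p\ge c\,Tn\qquad\text{whenever }p+n_c\le J/2 .$$

*Proof* Let $q=2\lfloor n/4\rfloor\ge n/4$, and select $q$ consecutive nodes in the closed middle half of each cut edge. Let $\lambda(y)$ have the entries $w_{ij}(y_i-y_j)/t_x$ at these nodes and zeros elsewhere. Let $\lambda'(y)$ arise from it by alternating the signs along each edge.

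First we estimate $\lambda'(y)$. Pairing consecutive nodes gives $|\sum_x\pm u_i(x)|^2\le q|u_i|^2$ on each cut edge. By the Cauchy–Schwarz inequality,

$$(\lambda'(y)^T\tilde{\mathbf B}u)^2\le\mathcal J(y)\sum_{\text{cut edges}}2q\,w_{ij}(|u_i|^2+|u_j|^2)\le8q\,\mathcal J(y)\,a(u,u).$$

Therefore

$$\lambda'(y)\in\operatorname{Ker}\tilde{\mathbf G},\qquad \lambda'(y)^T\tilde{\mathbf F}\lambda'(y)\le8q\,\mathcal J(y). \tag{6.1}$$

To estimate $\lambda(y)$, we construct a test function. In each $\bar\Omega_i\subset\bar\Omega^1$, take the 16 points with relative coordinates in $\{0,\frac14,\frac34,1\}$. Assign to each point the value $y_k$, where $\Omega_k$ has the largest coefficient among the subdomains of the same cluster whose closure contains the point. Break ties by the index. Interpolate bilinearly on the nine rectangles, take the finite element interpolant, and extend by zero to $\Omega^2$.

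The resulting function $u$ is continuous on each cluster, so $u\in\tilde V$. On $\Omega_i$, its partial derivatives are bounded by $8\max_k|y_k-y_i|/H_s$, where $k$ runs through the indices used in $\bar\Omega_i$. These satisfy $\sigma_k\ge\sigma_i$, so

$$a(u,u)\le C\mathcal E(y)\le C\mathcal J(y)/T\qquad\text{for }y\in\mathcal Y .$$

On the middle half of a cut edge we have $u_i=y_i$, so $\lambda(y)^T\tilde{\mathbf B}u=q\mathcal J(y)$. By (5.1),

$$\lambda(y)^T\tilde{\mathbf F}\lambda(y)\ge c\,q^2T\mathcal J(y)\qquad\text{if }y\in\mathcal Y,\ \lambda(y)\in\operatorname{Ker}\tilde{\mathbf G}. \tag{6.2}$$

The form $\|\lambda(y)\|^2=\|\lambda'(y)\|^2$ is positive definite on $\mathcal Y$. Let $\tau>0$ be a median of the eigenvalues of $\mathcal J$ relative to it. There are subspaces $\mathcal Y_+$ and $\mathcal Y_-$ of dimension at least $J/2$ on which $\mathcal J(y)\ge\tau\|\lambda(y)\|^2$ and $\mathcal J(y)\le\tau\|\lambda(y)\|^2$, respectively. The space $\lambda(\mathcal Y_+)\cap\operatorname{Ker}\tilde{\mathbf G}$ has dimension at least $J/2-n_c\ge p$. The minimax principle with (6.2) and (6.1) gives $\mu_p^\downarrow\ge cq^2T\tau$ and $\mu_p^\uparrow\le8q\tau$. ∎

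We shall count cut edges by the standard isoperimetric argument.

**Lemma 3** *Let an $N_1\times N_2$ grid be partitioned into sets of at most $r$ cells, where $N_1,N_2\ge2\sqrt r$. Then at least $N_1N_2/\sqrt r$ sides separate cells from different sets.*

*Proof* A set of $t\le r$ cells has perimeter at least $4\sqrt t\ge4t/\sqrt r$. Summing the perimeters, we find at least $2N_1N_2/\sqrt r-N_1-N_2\ge N_1N_2/\sqrt r$ such sides. ∎

### 6.2 A brick wall

Number the rows and columns of subdomains in $\Omega^1$ from 1 to $N$, and fix an integer $L\ge1$. Call a subdomain *stiff* if it lies in an odd row, or if it lies in a row $2b$ and in a column congruent to $bL$ modulo $2L$. Subdomains of the second kind are called *rungs*. Put $\sigma=L^2$ on the stiff subdomains and $\sigma=1$ elsewhere (Fig. 1).

```
. . . . . # . . . . . # . . . . . #
# # # # # # # # # # # # # # # # # #
. . # . . . . . # . . . . . # . . .
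# # # # # # # # # # # # # # # # # #
```

**Fig. 1** The first four rows of the brick wall for $L=3$, with the stiff subdomains marked by #

The stiff network is two-dimensional, so small clusters must cut it often. Within distance $L$ it is essentially one-dimensional, which makes every cut expensive.

**Theorem 1** *Let $L\le M$ and $N\ge8\sqrt{LM}$. For the brick wall coefficient, every clustering with at most $M$ subdomains per cluster and every nodal $\tilde{\mathbf B}$ give*

$$\kappa_p\ge c\,L\,\frac{H_s}{h}\qquad\text{whenever }p+n_c\le\frac{c\,s}{\sqrt{LM}} .$$

*Proof* Starting from the lower left corner, form $\lfloor N/(2L)\rfloor\times\lfloor N/2\rfloor$ rectangles of $2L$ columns and two rows. The $2L+1$ stiff subdomains of a rectangle form a *block*. The union of two neighboring blocks is connected through common sides.

Group together the blocks that lie entirely in the same cluster, and let each remaining block form its own group. No group has more than $M/L$ blocks. By Lemma 3, at least $N^2/(16\sqrt{LM})$ pairs of neighboring blocks belong to different groups. The union of such a pair is not contained in one cluster, so it contains two stiff subdomains separated by a cut edge. Call such subdomains *exposed*. Each block is in at most four pairs, so at least $cs/\sqrt{LM}$ blocks contain an exposed subdomain.

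Let $\operatorname{dist}$ be the distance in the graph whose vertices are the stiff subdomains and whose edges are the touching pairs. Rungs in consecutive even rows are at least $L$ columns apart. Hence a path of at most $2L$ steps visits at most three even rows. It follows that a ball of radius $2L$ lies within 13 rows and $4L+1$ columns. Such a ball contains at most $65L$ subdomains and meets at most 21 blocks. We can therefore select greedily $J\ge cs/\sqrt{LM}$ exposed subdomains $i_1,\dots,i_J$ with mutual distances greater than $2L$.

Define

$$y^t_k=\max\{0,\,1-\operatorname{dist}(i_t,k)/L\}$$

if $\Omega_k$ is stiff and belongs to the cluster of $i_t$, and $y_k^t=0$ otherwise. Since $i_t$ is exposed, $\mathcal J(y^t)\ge L^2$. Every term of $\mathcal E(y^t)$ is at most 1: two touching stiff subdomains of one cluster have a difference at most $1/L$, and all other pairs have weight 1. Thus $\mathcal E(y^t)\le8\cdot65L$.

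The supports of different $y^t$ neither meet nor touch, so these vectors are orthogonal in both forms. Apply Lemma 2 to their span with $T=L/520$. ∎

### 6.3 Laminates

The next result identifies two situations in which no bound independent of the jumps is possible.

**Theorem 2** *Let $\theta\ge1$. The following statements hold for all spaces $\tilde V_{\mathcal C}$ as in Section 4 and every nodal $\tilde{\mathbf B}$.*

*(i) For each partition into clusters of at most $M\le N^2/4$ subdomains, there is a coefficient with values in $\{1,\theta\}$ such that $\kappa_p\ge c\theta n/M$ whenever $p+n_c\le cs/\sqrt M$.*

*(ii) There is a coefficient with values in $\{1,\theta\}$ such that every clustering gives $\kappa_p\ge c\theta n/N$ whenever $p+n_c\le N/4$.*

*Proof* (i) By Lemma 3, there are at least $N^2/\sqrt M$ cut edges inside $\Omega^1$. Consider four families of lines of subdomains: odd rows, even rows, odd columns, and even columns. For one family, at least a quarter of these edges separate consecutive subdomains of a line. Put $\sigma=\theta$ on this family and $\sigma=1$ elsewhere.

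The cut edges divide its lines into segments of at most $M$ subdomains. Take the first, third, fifth, … segment of each line that is cut. We obtain at least $N^2/(8\sqrt M)$ segments, no two of which touch. Their indicator vectors satisfy $\mathcal J\ge\theta$ and $\mathcal E\le6M$, and Lemma 2 applies.

(ii) Put $\sigma=\theta$ on the odd rows of $\Omega^1$ and $\sigma=1$ elsewhere. The indicator vectors of these rows satisfy $\mathcal E\le6N$, and $\mathcal J\ge\theta$ because of the Dirichlet edge. There are at least $N/2$ of them, and Lemma 2 applies again. ∎

## 7 Clusters in weighted planar graphs

In this section, graphs have positive edge lengths $r_e$. For a connected set $X$ of vertices, the distance $d_X$ and the diameter $\operatorname{diam}X$ are measured in the subgraph induced by $X$. We use the following known result.

**Theorem 3** (Chang et al. [5, Theorem 2.3]) *There are absolute constants $\beta,\eta\ge1$ such that every connected graph with no $K_6$ minor and diameter at most $\Delta$ has a random partition into connected parts with these properties:*

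- *Each part has diameter at most $\Delta/16$.*
- *After the parts are contracted, any two of them are joined by a path of at most $\eta$ edges.*
- *Each edge $e$ joins different parts with probability at most $\beta r_e/\Delta$.*

The theorem in [5] provides nested random partitions. At level $i$, the diameters are at most $2^i$, the separation probabilities are $O(r_e/2^i)$, and each part has unweighted diameter at most a constant $\eta_0$ after its parts of level $i-1$ are contracted. To get the form above, scale $\Delta$ to a large power of two and descend four levels, which gives $\eta=(\eta_0+1)^4$.

From now on, $\mathcal G$ is a connected planar graph with vertex set $\mathcal V$ and degrees at most 8.

### 7.1 Trees of small pieces

The next lemma combines Theorem 3 with a density net [4]. We decompose at scales proportional to the distance from the net, as in algorithms for the 0-extension problem [3, 10].

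**Lemma 4** *There is an absolute constant $\alpha\ge1$ with the following property. Let $X\subseteq\mathcal V$ be connected and let $1\le k<|X|$. Then $X$ can be partitioned into connected pieces arranged in fewer than $|X|/k$ rooted trees. Each root is a single vertex, and each other piece $P$ is joined to its parent by an edge $e_P$. Define the height by $\ell(P)=0$ for the roots and otherwise by*

$$\ell(P)=\operatorname{diam}P+r_{e_P}+\ell(\text{parent of }P).$$

*For an edge $e$ joining different pieces $P$ and $P'$, put $\ell_e=\ell(P)+\ell(P')$. Then*

$$|P|\le k,\qquad \operatorname{diam}P\le\tfrac12\operatorname{diam}X,\qquad \ell(P)\le\alpha\operatorname{diam}X, \tag{7.1}$$

$$\sum_{e\text{ joining different pieces}}\ell_e/r_e\le\alpha|X|. \tag{7.2}$$

*Proof* Let $R(v)>0$ be the least radius for which the closed ball about $v$ in $X$ has more than $k$ vertices. Scan the vertices in the order of increasing $R$, and select a vertex if its ball is disjoint from those already selected. The selected set $S$ satisfies

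$$|S|<|X|/k,\qquad \delta(v):=d_X(v,S)\le2R(v).$$

The vertices of $S$ will be the roots.

Choose $\xi$ uniformly in $[0,1)$. Put $t_j=2^{j+\xi}$ for $j\in\mathbb Z$, and define the layers $X_j=\{v:t_j\le\delta(v)<2t_j\}$. An *exit* is a vertex of $X_j$ with an edge of length at most $2t_j$ to a vertex of $X$ with $\delta<t_j$. A shortest path from $v\in X_j$ to $S$ reaches an exit within $X_j$ after a length less than $t_j$.

For each nonempty layer, keep its internal edges of length at most $t_j$, and add a new vertex $z$ joined to all exits by edges of length $t_j$. This graph is connected and has diameter at most $4t_j$. It has no $K_6$ minor, because deleting $z$ leaves a planar graph. Apply Theorem 3 with $\Delta=4t_j$.

The edges at $z$ are longer than $t_j/4$, so $\{z\}$ is a part. The other parts are our pieces. A piece $P$ containing $v$ has diameter at most $t_j/4\le\delta(v)/4<R(v)$. This proves the first two inequalities in (7.1).

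Take a breadth-first tree from $z$ in the contracted graph. It defines the parents and the edges $e_P$, except for the pieces adjacent to $z$. For these, use the edge leaving an exit, which leads to a lower layer or to a root. The way from a piece of $X_j$ to its root contains at most $\eta$ pieces from each layer $X_i$, $i\le j$. Each contributes at most $9t_i/4$ to the height. Hence

$$\ell(P)\le5\eta\,\delta(v)\qquad\text{for }v\in P,$$

which completes the proof of (7.1).

Let $e=vv'$ be an edge in $X$, with $\delta(v)\le\delta(v')\le\delta(v)+r_e$. If $r_e\ge\delta(v)$, then $e$ contributes at most $15\eta$ to (7.2). Otherwise, it contributes at most $15\eta\delta(v)/r_e$, and only if its ends are separated.

In the latter case, the ends lie in different layers with probability at most $\log_2(1+r_e/\delta(v))\le2r_e/\delta(v)$. For each $\xi$ that puts both in $X_j$, they are separated with probability at most $\beta r_e/t_j\le2\beta r_e/\delta(v)$. This also covers the discarded edges, since they have $r_e>t_j$. Thus the expected contribution of every edge is at most $30\eta(1+\beta)$. There are at most $4|X|$ edges, so some outcome satisfies (7.2) with $\alpha=120\eta(1+\beta)$. ∎

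### 7.2 Assembling the pieces

The trees of Lemma 4 may be too large to serve as clusters, and a single piece may have too many children. We split such pieces again, and we show that the costs of all the splittings form a geometric series.

**Theorem 4** *Let $\mathcal B\subseteq\mathcal V$ and $1\le M<|\mathcal V|$. Then $\mathcal V$ can be partitioned into at most $3|\mathcal V|/M+2|\mathcal B|$ connected sets $\mathcal C$ with centers $o_{\mathcal C}\in\mathcal C$ such that every vertex of $\mathcal B$ is a center and*

$$|\mathcal C|\le CM,\qquad \sum_{\substack{e=vv'\\ v\in\mathcal C,\ v'\notin\mathcal C}}\frac{d_{\mathcal C}(v,o_{\mathcal C})}{r_e}\le CM. \tag{7.3}$$

*Proof* Put $W=8\alpha M$. We maintain vertex weights and a family of disjoint connected *active* sets. Each vertex of an active set owns a *bag* of vertices, which includes the vertex itself, and the bags partition $\mathcal V$. The *mass* of a piece is the current total weight of the bags owned by its vertices.

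---

**Algorithm 1** Construction of the clusters.

*Step 0.* {Initialization.} Make $\mathcal V$ active, with one-element bags. Give weight $1+W$ to the vertices of $\mathcal B$ and weight 1 to the others.

**while** there is an active set $X$ with $|X|\ge2$

*Step 1.* {Split.} Deactivate $X$ and apply Lemma 4, with $k=M$ if $X=\mathcal V$ and $k=|X|/2$ otherwise. If $X=\mathcal V$, add $W$ to the weight of each root.

*Step 2.* {Charge.} For each edge $e$ joining different pieces, add $\ell_e/r_e$ to the weights of both ends.

*Step 3.* {Sweep.} Visit the pieces, children before parents. If the mass of $P$ exceeds $W$, activate $P$. Otherwise, unless $P$ is a root, move the contents of all its bags across $e_P$ into the bag of the other end of $e_P$.

*Step 4.* {Light root.} If a root was not activated, take a piece $P^*$ of least height among those just activated. Move the contents of the root's bag into the bag of the end of $e_{P^*}$ in $P^*$.

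**end while**

The remaining active vertices are the centers, and their bags are the clusters.

---

*Step 4 is well defined.* If $X=\mathcal V$, all roots are activated. Otherwise there is only one tree, and the mass of $X$ exceeds $W$, so some piece is activated. The proper ancestors of $P^*$ have smaller heights, so they are not activated and lie in the root's bag. The algorithm terminates because the active sets shrink, and every active set contains a final center.

*Size of the clusters.* Each move transfers a set of weight at most $W$, and the weights in this set never change again. In particular, the vertices of $\mathcal B$ are never moved, so they become centers. An edge is used for a move only in the round that separates its ends, and at most once in that round. A center therefore receives at most eight sets, and

$$\text{the total weight of }\mathcal C\setminus\{o_{\mathcal C}\}\text{ is at most }8W. \tag{7.4}$$

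This gives $|\mathcal C|\le1+8W$.

*Distances to the centers.* Let $d(v)$ be the distance from $v$ to its center within its final cluster. Consider the round that splits $X$, and let $v$ lie in the piece $P$. There are two cases.

(a) Either $P$ or one of its ancestors is activated. Let $\hat P$ be the first such piece, and put $b=\ell(P)$.

(b) None of them is activated. Let $\hat P=P^*$, and put $b=\ell(P)+\ell(P^*)$.

At the end of the round, $v$ lies in the bag of a vertex $\hat v\in\hat P$. It is joined to $\hat v$ within this bag by a path of length at most $b$, which in case (b) passes through the root. Moreover, $\operatorname{diam}\hat P\le b\le2\alpha\operatorname{diam}X$. Since $d(v)\le b+d(\hat v)$ and $\operatorname{diam}\hat P\le\frac12\operatorname{diam}X$, induction on $|X|$ gives

$$d(v)\le4\alpha\operatorname{diam}X$$

for every set $X\ni v$ that is ever active. Hence the clusters are connected. Applying this bound to $\hat v\in\hat P$, we also get $d(v)\le(1+4\alpha)b$.

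Now let $e=vv'$ join different clusters, and let $X$ be the last active set containing both ends. The ends lie in different pieces $P$ and $P'$ of $X$, because a piece is either activated or moved as a whole. So $e$ is charged in this round.

In case (a), we have $b\le\ell_e$. In case (b), $P'$ or one of its ancestors must be activated, since otherwise both ends would enter the root's bag. Thus $\ell(P^*)\le\ell(P')$, and again $b\le\ell_e$. Consequently,

$$d(v)/r_e\le(1+4\alpha)\,\ell_e/r_e .$$

The amount $\ell_e/r_e$ is part of the weight of $v$, and $d(o_{\mathcal C})=0$. By (7.4), the sum in (7.3) is at most $8(1+4\alpha)W$.

*Number of clusters.* Let there be $\nu$ clusters. Each has weight greater than $W$. The active sets other than $\mathcal V$ that contain a given center have sizes at most $M,M/2,M/4,\dots$. Hence the sizes of all active sets other than $\mathcal V$ sum to at most $2M\nu$. Adding up all weights and using (7.2), we get

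$$\nu W\le|\mathcal V|+W|\mathcal B|+W|\mathcal V|/M+2\alpha(|\mathcal V|+2M\nu).$$

Since $4\alpha M=W/2$ and $\alpha\ge1$, this gives $\nu\le3|\mathcal V|/M+2|\mathcal B|$. ∎

## 8 Optimality of the adapted clusters

We apply Theorem 4 to a graph whose edge lengths represent the resistances of the links. Estimating jumps along chains of primal constraints is in the spirit of the acceptable paths of [15].

**Theorem 5** *Let $m\ge1$ and $1/H_s\ge8m^2$. For any $\sigma_1,\dots,\sigma_s>0$, there are at most $s/m^2$ clusters, each consisting of at most $Cm^2$ subdomains joined by edge and corner links, for which the stiffness-scaled method satisfies*

$$\frac18\le\mu_1^\uparrow\le\mu_1^\downarrow\le C\,m^2\frac{H_s}{h}.$$

*Proof* For each membrane, form a graph on its subdomains. Join those with a common side by an edge of length $r_{ij}=1/w_{ij}$. At each interior cross point, choose a subdomain with the largest of the four coefficients, and join it to the opposite subdomain by an edge of length $r_{ij}=n/w_{ij}$. Only one diagonal is used at each cross point, so the graph is planar with degrees at most 8.

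Apply Theorem 4 with $M=6m^2$, taking for $\mathcal B$ the first and last columns of the membrane. Each membrane gets at most $N^2/(2m^2)+4N\le N^2/m^2$ clusters. Turn every graph edge inside a cluster into an edge link or a corner link.

By Lemma 1, only the upper bound remains. Let $\lambda\in\operatorname{Ker}\tilde{\mathbf G}$ and $u\in\tilde V$. Subtracting a constant on each cluster changes neither side of (5.1). We may therefore assume that the means $y_i=\bar u_i$ vanish at all centers, and it suffices to prove

$$\|\mathbf Bu\|^2\le CMn\,a(u,u). \tag{8.1}$$

Regard $y$ as a piecewise constant function and write $a_i=\sigma_i|u_i|^2$. Apply (5.2) to $u-y$, with $v$ equal to $u-y$ at the interior nodes and zero on all subdomain boundaries. By (3.1),

$$\|\mathbf B(u-y)\|^2\le Cn\,a(u,u). \tag{8.2}$$

Next apply (5.2) to $y$. At each node, let $v$ take the value of $y$ in a subdomain with the largest coefficient there, using at the cross points the choice made above. All subdomains meeting $\Gamma_U\cup\Gamma_C$ are centers, so $y=v=0$ on this set and $v\in\operatorname{Ker}\mathbf B$. The term $w_{ij}(y_i-y_j)^2$ occurs at most $n+1$ times for a common side and once for a chosen diagonal, and there are no other terms. Thus

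$$\|\mathbf By\|^2\le(n+1)\sum_{ij}\frac{(y_i-y_j)^2}{r_{ij}}, \tag{8.3}$$

where the sum runs over the edges of both graphs.

For an edge link, (3.1) shows that the common average differs from $y_i$ by at most $C|u_i|$. For a corner link, the common value differs from $y_i$ by at most $C\sqrt n\,|u_i|$. By our choice of lengths, both give

$$(y_i-y_j)^2/r_{ij}\le C(a_i+a_j). \tag{8.4}$$

The edges inside the clusters therefore contribute at most $Ca(u,u)$ to the sum in (8.3).

For $i\in\mathcal C$, use (8.4) and the Cauchy–Schwarz inequality along a shortest path to the center to get

$$y_i^2\le C\,d_{\mathcal C}(i,o_{\mathcal C})\sum_{k\in\mathcal C}a_k .$$

By (7.3), the edges between the clusters contribute at most

$$2\sum_{\mathcal C}\ \sum_{ij:\ i\in\mathcal C,\ j\notin\mathcal C}\frac{y_i^2}{r_{ij}}\le CM\,a(u,u).$$

Together with (8.2), this proves (8.1). ∎

We can now combine the two bounds. Call a method *$(A,m)$-admissible* if it has at most $As/m^2$ clusters, each with at most $Am^2$ subdomains, and a nodal matrix $\tilde{\mathbf B}$. All these ingredients may depend on $\sigma$.

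**Theorem 6** *There is an absolute constant $A_0\ge1$ such that for each $A\ge A_0$ there are $c_A,m_A>0$ with the following property. If $m\ge m_A$, $1/H_s\ge8m^2$, and $H_s/h\ge4$, then*

$$c_A\,m^2\frac{H_s}{h}\ \le\ \sup_{\sigma}\ \inf_{(A,m)\text{-admissible}}\ \bar\kappa\ \le\ C\,m^2\frac{H_s}{h}.$$

*Moreover, for a single coefficient with at most two values and contrast at most $m^4$, every $(A,m)$-admissible method has $\kappa_p\ge c_Am^2H_s/h$ for all $p\le As/m^2$.*

*Proof* The upper bound is Theorem 5. For the lower bound, let $c\le1$ be the constant of Theorem 1 and put

$$\gamma=\frac{c^2}{4A^3},\qquad m_A=\gamma^{-1/2},\qquad L=\lfloor\gamma m^2\rfloor,\qquad M=Am^2 .$$

Then $1\le L\le m^2\le M$, $L\ge\gamma m^2/2$, and $\sqrt{LM}\le cm^2/(2A)$. Hence $N\ge8\sqrt{LM}$ and

$$p+n_c\le2As/m^2\le cs/\sqrt{LM}.$$

Theorem 1 gives the assertion with $c_A=c\gamma/2$. ∎

*Remark* The corner links cannot be omitted from Theorem 5. Color $\Omega^1$ as a checkerboard with $\lceil N^2/2\rceil$ black squares, and put $\sigma=\theta$ on these squares and $\sigma=1$ elsewhere. Suppose that only edge links are used and $n_c<N^2/2$.

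Given numbers $y_i$ on the black squares, let $u=y_i$ on each black square and at the interior nodes of its sides in the neighboring white squares. Let all other nodal values vanish. Then $u\in\tilde V$, and $a(u,u)$ does not depend on $\theta$. The black squares are connected to $\Gamma_U$ through their corners, so (5.2) gives $\|\mathbf Bu\|^2\ge c_N\theta\|y\|^2$ with some $c_N>0$.

By a dimension count, some $y\ne0$ has $\tilde{\mathbf B}u\in\operatorname{Ker}\tilde{\mathbf G}$. Taking $\lambda=\tilde{\mathbf B}u$ in (5.1) shows that $\mu_1^\downarrow\to\infty$ as $\theta\to\infty$. On the other hand, stiffness scaling has $t_x^2\le w_{ij}$, so (6.1) gives $\mu_1^\uparrow\le8$.

## 9 Comments and conclusions

For the planar model problem with $1/H_s\ge8m^2$, the coefficient need not be constant on the clusters. If their shapes follow the coefficient and their sizes may grow by a constant factor, then both the coarse dimension $s/m^2$ and the bound (1.1) are retained. With $\varrho=\mu_1^\downarrow$ and bounded $m^2H_s/h$, the dual Hessian satisfies the uniform spectral bounds required in [8, (10.4)], now independently of the jumps.

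The lower bounds show how little room is left. By Theorem 6, the factor $m^2$ cannot be reduced in the worst case. By Theorem 2(i), square clusters need at least of order $s/m$ coarse vectors to be robust, however these are selected. By Theorem 2(ii), no $s/m^2$ clusters with their natural coarse grid are robust when $m^2\ge16/H_s$ and $H_s\le1/8$.

These statements concern condition numbers in the worst case over the coefficients. They do not bound iteration counts from below, and they leave room for better estimates for particular coefficients or for preconditioners that couple the nodes of a cut edge. The construction uses only the numbers $\sigma_i$ and $H_s/h$ and solves no eigenvalue problems, but we have not optimized its constants or tested it numerically. Planarity enters through Theorem 3, and the sharp order in three dimensions is not determined here.
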